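# When Is Linear Discriminant Analysis Bayes Optimal? Exact Limits for Many Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when Linear Discriminant Analysis (LDA) is asymptotically Bayes optimal for reducing $C$ homoscedastic Gaussian classes to a fixed dimension $d$, as $C$ grows. The class means are drawn uniformly from all configurations with a prescribed whitened between-class scatter $\mathbf B$, scaled so that the error is nontrivial. We prove that LDA is asymptotically optimal if and only if $\log\det(\mathbf I+\mathbf B)=o(C)$. Our main result gives, for every $d$, the exact limiting error of the Bayes optimal subspace whenever $\operatorname{tr}\mathbf B(\mathbf I+\mathbf B)^{-1}=o(C)$. When this trace is of order $C$, one ridge regression step improves on LDA. When it is $o(C)$, the means are Gaussian and $d=1$, no noise-stable algorithm improves on LDA, even where far better directions exist. For $p$ comparable eigenvalues, the two transitions occur at $p\asymp C/\log C$ and $p\asymp C$.

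**Index terms:** Linear discriminant analysis, feature extraction, Bayes optimal, Wilks' statistic, projection pursuit, large deviations.

## 1 Introduction

Discriminant analysis looks for a few linear features that keep a set of classes apart. For $C$ Gaussian classes with a common covariance, the method of Fisher [7] and Rao [19] loses nothing if $C-1$ features are kept. With fewer features it can be far from optimal. Hamsici and Martinez [11] showed how to find the best single feature. The Bayes error is convex on each cone of directions that orders the projected means in the same way, so at most $C!/2$ convex problems need to be solved. They also compared LDA with this optimum on six randomly placed classes.

Their work raises a basic question. *For which problems is there anything to gain over LDA, and how much?* The question matters most when many classes must be shown in one, two or three dimensions. Exhaustive search is then out of reach, and hand-built examples do not tell us what is typical.

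In this paper we answer it as follows. LDA sees the class means only through their scatter matrix, so we fix that matrix and randomize everything else. The outcome is governed by two classical quantities, Wilks' statistic and Pillai's trace. For example, if the scatter has $p$ nonzero eigenvalues of comparable size, there are three regimes.

- If $p\ll C/\log C$, LDA is asymptotically Bayes optimal.
- If $C/\log C\lesssim p\ll C$, LDA is strictly suboptimal, and we find the exact optimal error. For one feature and Gaussian means, no stable algorithm obtains any of the gain.
- If $p\asymp C$, an explicit linear update improves on LDA by a constant.

The gain comes from small rotations. LDA spreads the projected means as widely as possible, but locally they look like a Poisson sample, with many close pairs. A tiny rotation preserves the overall spread and reshuffles these pairs. Wilks' statistic counts the available reshufflings, and the optimal subspace selects the most favorable one.

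Section 2 defines the problem and reviews earlier work. Section 3 proves the exact limit. Section 4 derives the optimality criterion and the algorithmic results. Section 5 evaluates the limit in one dimension, and Section 6 concludes.

## 2 The Non-optimality of LDA with Many Classes

We work in the whitened space with equal priors, so class $i$ is $N(\mu_i,\mathbf I)$ in $\mathbb R^p$. Let $\mathbf M$ have rows $\mu_i^T$, and let $\phi$ be the standard Normal density on $\mathbb R^d$. We identify points $y_1,\dots,y_n\in\mathbb R^d$ with the rows of a matrix $\mathbf Y$ and put

$$W(\mathbf Y)=\int\max_i\phi(z-y_i)\,dz .$$

If the $p\times d$ matrix $\mathbf V$ has orthonormal columns, the Bayes accuracy in its span is $A(\mathbf V)=W(\mathbf{MV})/C$. It is attained by the nearest mean rule, and the Bayes error is $1-A(\mathbf V)$. Let $A^*=\max_{\mathbf V}A(\mathbf V)$. Let $A_{LDA}$ be the accuracy of the $d$ leading eigenvectors of the scatter $C^{-1}\sum_i(\mu_i-\bar\mu)(\mu_i-\bar\mu)^T$.

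Let $\mathbf B=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$, with $\lambda_1\ge\dots\ge\lambda_p>0$ and $p\ge d$. We use two models.

*Fixed-scatter model.* The centered means are uniform among all configurations with scatter $\mathbf B$. That is, $p\le C-1$ and $\mathbf M=\sqrt C\,\mathbf O\mathbf B^{1/2}$, where $\mathbf O$ is a uniformly random orthonormal $p$-frame orthogonal to the all-ones vector $\mathbf 1$. LDA keeps the first $d$ coordinates.

*Gaussian model.* The means are independent $N(0,\mathbf B)$, as in probabilistic LDA [14]. That is, $\mathbf M=\mathbf G\mathbf B^{1/2}$ with $\mathbf G$ standard Gaussian. Conditioned on its scatter, this is the first model.

Throughout, $d$ is fixed, $C\to\infty$, both $p$ and $\mathbf B$ depend on $C$, and

$$\lambda_d\to\infty,\qquad \frac{C}{\sqrt{\lambda_1\cdots\lambda_d}}\to\rho\in(0,\infty).\tag{1}$$

This keeps the number of projected means per unit volume of order one, so the error is nontrivial. Note that $\lambda_1=O(C^2)$. Define

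$$\kappa_C=\frac d{2C}\sum_j\log(1+\lambda_j),\qquad \tau_C=\frac1C\sum_j\frac{\lambda_j}{1+\lambda_j}.$$

The first is a normalized negative logarithm of Wilks' statistic $\det(\mathbf I+\mathbf B)^{-1}$. The second is Pillai's trace divided by $C$.

Geisser [10] gave the Bayes error for $d=1$, and Schervish [21] minimized it for three classes. Hamsici and Martinez [11] minimized it for every $C$, and for $d>1$ they proceed one direction at a time. Other methods optimize a substitute, such as weighted pairwise distances [15] or the smallest pairwise distance [1, 2]. High-dimensional analyses such as [3, 23] study the error caused by estimating the parameters. None of these works determines $A^*$ for many classes.

The closest mathematical results concern projection pursuit. If $p=o(C)$, every projection of $C$ Gaussian points has a nearly Gaussian empirical distribution [6, 4]. Exceptional projections appear when $p\asymp C$, and [17, 13] study which of them can be found efficiently. The Bayes error under (1) depends on the distances between neighboring points, which the limiting empirical distribution does not record. We will see that projections exceptional at this finer scale appear earlier.

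## 3 The Bayes Optimal $d$-dimensional Subspace

Let $\mathbf Y$ consist of $n$ independent uniform points in an axis-parallel box $Q$. For $\beta\ge0$ define

$$f(\beta,r)=\lim\frac1n\log E\,e^{\beta W(\mathbf Y)},\tag{2}$$

where all sides of $Q$ tend to infinity and $n/|Q|\to r>0$. Lemma 2 shows that this limit exists. Put

$$\Psi(\beta)=\int\phi(x)\,f(\beta,\rho\phi(x))\,dx,\qquad a(\kappa)=\inf_{\beta>0}\frac{\kappa+\Psi(\beta)}{\beta},\qquad a(\infty)=\sup_{\kappa<\infty}a(\kappa).$$

With $\xi\sim N(0,\mathbf I_d)$ and $v_d$ the volume of the unit ball, let

$$m(r)=E\,e^{-rv_d\|\xi\|^d},\qquad a_0=\int\phi(x)\,m(\rho\phi(x))\,dx .$$

**Theorem 1.** *Suppose that $\tau_C\to0$ and $\kappa_C\to\kappa\in[0,\infty]$. In either model,*

$$A_{LDA}\to a_0\qquad\text{and}\qquad A^*\to a(\kappa)$$

*in probability. Moreover, $a(0)=a_0$, and $a_0<a(\kappa)\le a_0+\sqrt{\kappa/2}$ for $\kappa>0$.*

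The formula has the form of a random energy model [5] with $e^{\kappa C}$ states. The main difficulty is that two subspaces may differ in only one direction. Section 3.4 deals with this.

Below, $K$ denotes constants independent of $C$, $\mathbb B$ is the unit ball, and $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms. We write $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ and $\gamma=N(0,\Lambda)$, and $\hat{\mathbf Y}$ is the empirical measure of $\mathbf Y$. We often use McDiarmid's inequality [16]: if a function $F$ of $n$ independent variables changes by at most 1 when one variable changes, then

$$\log Ee^{\beta(F-EF)}\le n\beta^2/8,\qquad P(|F-EF|\ge t)\le2e^{-2t^2/n}.$$

### 3.1 Properties of the accuracy

**Lemma 1.**

*(a) $W$ is invariant under rigid motions and subadditive under unions. Adding a point increases it by an amount in $[0,1]$.*

*(b) Moving one point a distance $t$ changes $W$ by at most $\min(1,t)$. Hence $|W(\mathbf Y)-W(\mathbf Y')|\le\sqrt C\|\mathbf Y-\mathbf Y'\|_F$ for $C$ points.*

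*(c) If the $d\times d$ matrix $\mathbf T$ has singular values $s_j$, then $W(\mathbf{YT})\le W(\mathbf Y)\prod_j\max(1,s_j)$.*

*(d) For disjoint boxes $Q$ with sides at least $\ell\ge1$, we have $W(\mathbf Y)\ge\sum_Q\big(W(\mathbf Y\cap Q)-K|Q|/\ell\big)$.*

*Proof.* Part (a) is immediate. The change in (b) is at most the total variation distance between the two Gaussians.

For (c), it suffices to multiply one coordinate of the points by $s$. If $s\le1$, an observation of the new problem can be simulated by scaling the old one and adding noise, so $W$ cannot increase. If $s\ge1$, substitute $z_1=sz_1'$ and use $e^{-s^2u^2/2}\le e^{-u^2/2}$.

For (d), let $Q$ have sides $\ell_j$. The integral of $\sup_{y\in Q}\phi(z-y)$ over $z\notin Q$ equals $\prod(1+\ell_j/\sqrt{2\pi})-\prod(\ell_j/\sqrt{2\pi})$, which is at most $K|Q|/\ell$. □

**Lemma 2.** *The limit (2) exists, and is convex and 1-Lipschitz in $\beta$. For $r\ge r'$, $|f(\beta,r)-f(\beta,r')|\le\beta(r/r'-1)$. Also,*

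$$\beta m(r)\le f(\beta,r)\le\beta m(r)+\beta^2/8,\qquad f(1,r)>m(r).$$

*Proof.* We use the usual argument for thermodynamic limits [20]. Write $F(n,Q)=\log Ee^{\beta W}$. Fix a box $Q_0$ with $n_0$ points, density $r_0$ and shortest side $\ell_0\ge1$. Rescale each side of a large box $Q$ by $(r/r_0)^{1/d}+o(1)$, so that $J$ copies of $Q_0$ tile it. Then $Jn_0=n+o(n)$. By Stirling's formula, $Jn_0$ uniform points divide equally among the copies with probability at least $(e\sqrt{n_0})^{-J}$. Lemma 1 gives

$$\liminf\frac{F(n,Q)}n\ge\frac{F(n_0,Q_0)}{n_0}-\frac{\log(e\sqrt{n_0})}{n_0}-\frac{K\beta}{r_0\ell_0}-\beta\Big|\frac r{r_0}-1\Big| .$$

Letting $(n_0,Q_0)$ run through any admissible sequence proves that the limit exists. The properties in $\beta$ pass to the limit, and the bound in $r$ follows from Lemma 1(c).

The observation $y_1+\xi$ is classified correctly when no other mean lies within $\|\xi\|$ of it. Thus $EW/n\to m(r)$. Jensen's and McDiarmid's inequalities now give the two-sided bound.

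For strictness, pack $Q$ with a grid of cubes of a fixed large side $\ell$. Call a cube special if it contains exactly two points, both in its central unit cube. The number $N$ of special cubes satisfies $EN\ge cn$ for some $c>0$. Integrate separately over the balls of radius $\ell/4$ at their centers and over the rest of space. This gives

$$0\le W(\text{other points})+\sum_{\text{special}}W(\text{pair})-W(\mathbf Y)\le\epsilon_\ell N,$$

where $\epsilon_\ell\to0$ as $\ell\to\infty$, by Gaussian decay.

Let $\mathcal F$ record the other points and which points occupy each special cube. Given $\mathcal F$, the pairs are independent and uniform in their unit cubes. The constant $c'=\log Ee^{W(\text{pair})}-EW(\text{pair})$ is positive and does not depend on $\ell$. Hence

$$\log E[e^W|\mathcal F]\ge E[W|\mathcal F]+(c'-\epsilon_\ell)N.$$

Choose $\ell$ with $\epsilon_\ell<c'$, take expectations, and apply Jensen's inequality. □

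It follows that $a_0\le\Psi(\beta)/\beta\le a_0+\beta/8$, that $\Psi(\beta)/\beta$ is nondecreasing, and that $\Psi(1)>a_0$. Considering $\beta\le1$ and $\beta\ge1$ separately gives $a(\kappa)\ge\min(a_0+\kappa,\Psi(1))$. These facts prove the last sentence of Theorem 1. They also give $a(\infty)=\lim_{\beta\to\infty}\Psi(\beta)/\beta$.

Call a configuration of $C$ points *$\eta$-regular* if $|\hat{\mathbf Y}(Q)-\gamma(Q)|\le\eta$ for every axis-parallel box $Q$.

**Lemma 3.** *Let $\eta=\eta_C\to0$.*

*(a) Let the $y_i$ be independent and identically distributed, and let the density of $\Lambda^{-1/2}y_i$ converge to $\phi$ uniformly on compact sets. Then, uniformly for bounded $\beta$,*

$$E\big[e^{\beta W(\mathbf Y)};\ \mathbf Y\text{ is }\eta\text{-regular}\big]\le e^{C\Psi(\beta)+o(C)}.$$

*(b) Every $\eta$-regular $\mathbf Y$ has $W(\mathbf Y)\le Ca(\infty)+o(C)$.*

*Proof.* Fix $\epsilon>0$. Choose finitely many disjoint boxes $b$ on each of which $\phi$ varies by a factor at most $e^\epsilon$, and whose standard Gaussian masses $\pi_b$ sum to at least $1-\epsilon$. A regular configuration has $n_b=C\pi_b+o(C)$ points in $\Lambda^{1/2}b$. Their density tends to $r_b=\rho\pi_b/|b|$. By Lemma 2,

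$$\sum_b\pi_bf(\beta,r_b)\le\Psi(\beta)+\beta(e^\epsilon-1).\tag{3}$$

The remaining points contribute at most $\epsilon C+o(C)$ to $W$.

For (a), condition on the box containing each point. The conditional densities are at most $e^{2\epsilon}$ times uniform. Apply subadditivity, (2) and (3), and let $\epsilon\to0$. Uniformity in $\beta$ follows from $0\le W\le C$.

For (b), split $\Lambda^{1/2}b$ into $N=O(C)$ equal cells of diameter at most $\delta$. Suppose that $\mathbf Y$ occupies $n'$ of them. Then $n_b$ uniform points occupy all these cells with probability at least $n'!/N^{n'}\ge e^{-N}$. By Lemma 1,

$$W(\mathbf Y\cap\Lambda^{1/2}b)\le\delta n_b+\big(n_bf(\beta,r_b)+N+o(C)\big)/\beta .$$

Sum over $b$ and use (3). Let $C\to\infty$, then $\beta\to\infty$, and then $\delta,\epsilon\to0$. □

### 3.2 Reduction to Gaussian means, and the accuracy of LDA

We first couple the two models. Let $k=o(C)$, let $\mathbf B_k$ be the leading $k\times k$ block of $\mathbf B$, and let $\mathbf G$ be $C\times k$ standard Gaussian. Center its columns to obtain $\bar{\mathbf G}$, and take the QR factorization $\bar{\mathbf G}=\mathbf O_k\mathbf R$.

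By Bartlett's decomposition [18], $\mathbf O_k$ is a uniform frame orthogonal to $\mathbf 1$. The entries of $\mathbf R$ are independent, with $R_{jj}^2\sim\chi^2_{C-j}$ and $R_{ij}\sim N(0,1)$ for $i<j$. Therefore

$$\bar{\mathbf G}\mathbf B_k^{1/2}=\sqrt C\,\mathbf O_k\mathbf B_k^{1/2}\,\mathbf T,\qquad \mathbf T=\mathbf B_k^{-1/2}\mathbf R\,\mathbf B_k^{1/2}/\sqrt C.\tag{4}$$

The diagonal of $\mathbf T$ tends to 1 uniformly in probability. The entries above it are independent centered Gaussians with variances $\lambda_j/(\lambda_iC)\le1/C$, so that part has expected norm $O(\sqrt{k/C})$. Hence $\|\mathbf T-\mathbf I\|\to0$ in probability.

Take $k=d$. By Lemma 1, in the fixed-scatter model $A_{LDA}=W(\mathbf Y)/C+o_P(1)$, where $\mathbf Y$ is a sample from $\gamma$. The nearest mean rule gives

$$EW(\mathbf Y)/C=E\big(1-\gamma(y_1+\xi+\|\xi\|\mathbb B)\big)^{C-1}\to a_0 .$$

McDiarmid's inequality yields $A_{LDA}\to a_0$. This step needs no assumption on $\tau_C$.

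Now assume $\tau_C\to0$, and let $k$ be the number of eigenvalues exceeding $\sqrt{\tau_C}$. For large $C$,

$$d\le k\le2C\sqrt{\tau_C},\qquad\sum_{j>k}\lambda_j\le2C\tau_C,\qquad\frac d2\sum_{d<j\le k}\log\lambda_j=C\kappa_C+o(C).\tag{5}$$

The last relation uses $k\log(1+\tau_C^{-1/2})=o(C)$ and $\log\lambda_1=O(\log C)$.

The last $p-k$ columns of $\mathbf M$ have operator norm $o_P(\sqrt C)$. This is immediate in the fixed-scatter model. In the Gaussian model, Chevet's inequality [24] bounds the expected norm by $K(C\lambda_{k+1}+\sum_{j>k}\lambda_j)^{1/2}$. By Lemma 1 and (4), in both models

$$A^*=\frac1C\max_{\|\mathbf V\|\le1}W(\mathbf G\mathbf B_k^{1/2}\mathbf V)+o_P(1),\tag{6}$$

where $\mathbf V$ is $k\times d$. By polar decomposition and Lemma 1(c), the maximum is attained at a matrix with orthonormal columns.

We need two standard facts [24]. First, all singular values of $\mathbf G$ and $\bar{\mathbf G}$ are $\sqrt C+O_P(\sqrt k)$. Second, over a class of sets of VC dimension $D$, the expected largest deviation of an empirical measure from its law is $O(\sqrt{D/C})$. Intersections of $2d$ half-spaces in $\mathbb R^k$ have $D=O(k)$. So, for some $\eta_C\to0$ and with probability tending to one,

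$$\|\mathbf G\|\le2\sqrt C,\quad\text{and}\quad\mathbf{GP}\Lambda^{1/2}\text{ is }\eta_C\text{-regular whenever }\mathbf P^T\mathbf P=\mathbf I_d.\tag{7}$$

In the Gaussian model, the norm bounds above show that the leading $d$ eigenvalues of the scatter are $\lambda_j(1+o_P(1))$. Conditioning on the scatter gives $A_{LDA}\to a_0$ in that model too.

### 3.3 Upper bound

If $\kappa=\infty$, we will use Lemma 3(b). Otherwise fix $\delta\in(0,1)$. The columns of $\mathbf X=\mathbf B_k^{1/2}\mathbf V$ lie in $\mathbf B_k^{1/2}\mathbb B$, and

$$\mathbf B_k^{1/2}\mathbb B+\mathbb B\subset2(\mathbf I+\mathbf B_k)^{1/2}\mathbb B.$$

By comparing volumes, the set of these $\mathbf X$ contains a columnwise $\delta$-net of size at most

$$(4/\delta)^{kd}\det(\mathbf I+\mathbf B_k)^{d/2}\le e^{\kappa C+o(C)}.$$

On (7), rounding to this net changes $W(\mathbf{GX})$ by at most $2\sqrt d\,\delta C$.

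The $j$th singular value of $\mathbf X$ is at most $\sqrt{\lambda_j}$. If $\mathbf P$ holds its left singular vectors, Lemma 1(c) gives $W(\mathbf{GX})\le W(\mathbf{GP}\Lambda^{1/2})$. For $\kappa=\infty$, (7) and Lemma 3(b) now finish the upper bound.

For finite $\kappa$, note that $\mathbf{GP}\Lambda^{1/2}$ is a sample from $\gamma$ for each fixed $\mathbf X$. By Lemma 3(a) and Markov's inequality, the probability that (7) holds and some net point has $W\ge uC$ is at most

$$\exp\{C(\kappa+\Psi(\beta)-\beta u)+o(C)\}.$$

If $u>a(\kappa)$, this tends to zero for a suitable $\beta$. Letting $\delta\to0$ proves $A^*\le a(\kappa)+o_P(1)$.

### 3.4 Displacement in a single direction

We next show that random displacements in just one direction erase any favorable local arrangement, provided the points are evenly distributed among thin tubes.

Choose $\omega=\omega_C\to\infty$ so slowly that

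$$\omega\le\log C,\qquad\omega^d=o(\sqrt{\lambda_d}),\qquad k\log\omega=o(C).$$

Set $L=\omega^{d+1}$. A *tube* $T$ is a centered box of any orientation, with one side $\omega^d$ and the other sides $1/\omega$. Its volume is $\omega$. Define

$$\Delta_T(\mathbf Y)=\frac1\omega\int|\hat{\mathbf Y}(z+T)-\gamma(z+T)|\,dz,\qquad\Delta(\mathbf Y)=\sup_T\Delta_T(\mathbf Y).$$

**Lemma 4.** *Let the rows of $\mathbf Y$ be independent Gaussians with arbitrary means and a common, possibly singular, covariance whose largest eigenvalue is at least $L^2$. If $\eta\to0$, then*

$$E\big[e^{\beta W(\mathbf Y)};\ \Delta(\mathbf Y)\le\eta\big]\le e^{C\Psi(\beta)+o(C)},$$

*uniformly in the means, the covariance and bounded $\beta$.*

*Proof.* Align the long side of $T$ with a leading eigenvector, and consider the grids whose cells are translates of $T$. The discrepancy of a grid is $\sum_c|\hat{\mathbf Y}(c)-\gamma(c)|$, summed over its cells. Its average over all shifts of the grid is $\Delta_T$. If $\Delta\le\eta$, at least half of the shifts have discrepancy at most $2\eta$. At the cost of a factor 2, we may therefore fix a grid and restrict to that event.

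The coordinate of a point along the tube is independent of its other coordinates. Its density is unimodal and at most $1/(\sqrt{2\pi}L)$. Replace this density by its supremum on each grid interval. The resulting step function has integral at most $1+\omega^d/L=1+1/\omega$. Next, redraw the other coordinates uniformly within the cell, which changes $W$ by at most $C\sqrt d/\omega$.

Our expectation is thus at most $e^{o(C)}\max_{\mathbf n}\Xi(\mathbf n)$. Here $\mathbf n=(n_c)$ ranges over cell counts of discrepancy at most $2\eta$, and $\Xi(\mathbf n)=Ee^{\beta W}$ for $n_c$ independent uniform points in each cell $c$.

Let $\mathbf Y^*$ be a sample of size $C$ from the law that spreads the mass $\gamma(c)$ uniformly over each cell. Let $\mathbf n^*$ be its counts. Its expected discrepancy is at most

$$\sum_c\gamma(c)\min\{2,(C\gamma(c))^{-1/2}\}=o(1),$$

because $C\gamma(c)\sim\rho\omega\phi(x)$ for the cell containing $\Lambda^{1/2}x$. So there is an event $\mathcal D$ of probability at least $1/2$ on which the discrepancy is $o(1)$.

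On $\mathcal D$, we have $\|\mathbf n-\mathbf n^*\|_1=o(C)$. Lemma 1(a) then gives $\Xi(\mathbf n)\le e^{o(C)}\Xi(\mathbf n^*)$. Averaging,

$$\Xi(\mathbf n)\le2e^{o(C)}E[e^{\beta W(\mathbf Y^*)};\mathcal D].$$

The cells have diameter $o(\sqrt{\lambda_d})$. Hence $\mathbf Y^*$ is $o(1)$-regular on $\mathcal D$, and its density satisfies the hypothesis of Lemma 3(a). That lemma completes the proof. The argument applies to every sequence of grids, which gives the uniformity. □

### 3.5 Lower bound

For $\kappa=0$, the bound follows from $A^*\ge A_{LDA}$. It remains to show that $A^*\ge a(\kappa)-o_P(1)$ for any finite $\kappa$ with $0<\kappa\le\liminf\kappa_C$.

*Step 1: favorable configurations.* Take a grid of cubes of side $\ell=\log\omega$. Keep the cubes inside the window $\{\|\Lambda^{-1/2}y\|_\infty\le R\}$. There are $O(R^dC/\ell^d)$ of them. Put $n_Q=\lfloor C\gamma(Q)\rfloor\le K\ell^d$. For fixed $R$, uniformly over the cubes,

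$$n_Q/\ell^d=\rho\phi(\Lambda^{-1/2}y_Q)+o(1),$$

where $y_Q$ is the center of $Q$. We let $R\to\infty$ slowly enough that all errors below that vanish for fixed $R$ still vanish. If $\gamma_0$ is the mass outside the kept cubes, the number $n_0=C-\sum n_Q$ then satisfies $n_0\le2C\gamma_0=o(C)$.

Let $P_0$ place $n_Q$ independent uniform points in each cube, and draw $n_0$ more from $\gamma$ conditioned on the outside. A sample from $\gamma$ has these counts with probability at least

$$2^{-n_0}(e\sqrt C)^{-1}\prod_Q(e\sqrt{n_Q})^{-1}=e^{-o(C)}.$$

Within a cube, its density is uniform up to a factor $e^{o(1)}$. So every event $\mathcal E$ that ignores the labels satisfies

$$\gamma^{\otimes C}(\mathcal E)\ge e^{-o(C)}P_0(\mathcal E).\tag{8}$$

Regard each cube as a torus. Let $w_Q$ be the integral over $Q$ of $\max_{y_i\in Q}\phi(z-y_i)$, with the distance from $z$ to $y_i$ measured on the torus. Wrapping changes the integrand by at most $e^{-\operatorname{dist}(z,\partial Q)^2/2}$, so $|w_Q-W(\mathbf Y\cap Q)|\le K\ell^{d-1}$. With $S=\sum_Qw_Q$, Lemmas 1 and 2 give

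$$W(\mathbf Y)=S+o(C),\qquad\Psi_C(\beta):=\frac1C\log E_0e^{\beta S}\to\Psi(\beta),$$

uniformly for bounded $\beta$.

Fix a large $\bar\beta$. The function $\beta\Psi_C'(\beta)-\Psi_C(\beta)$ is continuous, vanishes at zero and is at most $\beta$. Let $\beta$ be the largest point of $[0,\bar\beta]$ at which its value $h$ is at most $\kappa$. Then $\beta\ge\min(\kappa,\bar\beta)$, and either $h=\kappa$ or $\beta=\bar\beta$. In both cases,

$$u:=\Psi_C'(\beta)=\frac{h+\Psi_C(\beta)}\beta\ge a(\kappa)-\frac\kappa{\bar\beta}-o(1).\tag{9}$$

Let $dP_\beta=e^{\beta S-C\Psi_C(\beta)}dP_0$. The cubes remain independent under $P_\beta$. So $S$ has mean $uC$ and variance $O(C\ell^d)$.

We claim that $\Delta(\mathbf Y)\to0$ in $P_\beta$-probability. Each $w_Q$ is invariant under shifts of its torus. Hence $E_\beta\hat{\mathbf Y}$ is uniform in each cube, and it is within $o(1)$ of $\gamma$ in total variation. The $n_0$ outside points contribute only $o(1)$ to $\Delta$. The number of other points in $z+T$ is a sum of independent variables in $[0,K\ell^d]$ with total mean at most $K\omega$. Its variance is therefore at most $K\ell^d\omega$, and it vanishes for $z$ outside a set of volume $O(R^dC)$. Consequently, uniformly in $T$,

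$$E_\beta\Delta_T\le o(1)+KR^d\sqrt{\ell^d/\omega}=o(1).$$

Redrawing a cube changes $\Delta_T$ by at most $2n_Q/C$, so $\operatorname{Var}\Delta_T=O(\ell^d/C)$. Also $|\Delta_T-\Delta_{T'}|\le2|T\triangle T'|/\omega$, so $\omega^{O(1)}$ orientations determine $\Delta$ to within $o(1)$. Since $\omega\le\log C$, Chebyshev's inequality and a union bound prove the claim.

Choose $\eta\to0$ slowly and define

$$\mathcal A=\{\mathbf Y:\ W(\mathbf Y)\ge(u-\eta)C,\ \Delta(\mathbf Y)\le\eta\}.$$

With $P_\beta$-probability tending to one, $\mathbf Y\in\mathcal A$ and $S=uC+o(C)$. Undoing the change of measure and using (8) gives

$$q:=\gamma^{\otimes C}(\mathcal A)\ge e^{-hC-o(C)}.\tag{10}$$

On the other hand, every law covered by Lemma 4 satisfies

$$P(\mathbf Y\in\mathcal A)\le e^{-\beta(u-\eta)C+C\Psi(\beta)+o(C)}=e^{-hC+o(C)}.\tag{11}$$

*Step 2: many separated subspaces.* Let $\mathbf B_*=\operatorname{diag}(\lambda_{d+1},\dots,\lambda_k)$. Consider the $(k-d)\times d$ matrices $\mathbf X$ whose columns lie in the ellipsoid $\omega^{-1}\mathbf B_*^{1/2}\mathbb B$. They satisfy $\mathbf X^T\mathbf X\preceq(d/\omega^2)\Lambda$. Set

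$$\mathbf V_{\mathbf X}=\begin{pmatrix}\Lambda^{-1/2}(\Lambda-\mathbf X^T\mathbf X)^{1/2}\\ \mathbf B_*^{-1/2}\mathbf X\end{pmatrix},\qquad\mathbf Y_{\mathbf X}=\mathbf G\mathbf B_k^{1/2}\mathbf V_{\mathbf X}.$$

Then $\|\mathbf V_{\mathbf X}\|^2\le1+d/\omega^2$ and $\mathbf V_{\mathbf X}^T\mathbf B_k\mathbf V_{\mathbf X}=\Lambda$. In particular, each $\mathbf Y_{\mathbf X}$ is a sample from $\gamma$.

The points of the ellipsoid within $L$ of the column span of $\mathbf X$ can be covered by $(3\sqrt{\lambda_1})^d$ balls of radius $2L$. The matrices with all their columns in this set therefore occupy a fraction of the total volume that is at most

$$\Big[(3\sqrt{\lambda_1})^d(2L\omega)^{k-d}\det(\mathbf B_*)^{-1/2}\Big]^d\le e^{-\kappa C+o(C)},$$

by (5). Greedy selection gives $\mathbf X_1,\dots,\mathbf X_N$ with $N\ge e^{\kappa C-o(C)}$ and the following property. For $i<j$, some column of $\mathbf X_j$ is farther than $L$ from the span of $\mathbf X_i$.

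For a standard Gaussian vector $g$, the variance of $g^Tx$ given $g^T\mathbf F$ is the squared distance from $x$ to the span of $\mathbf F$. Deleting the first $d$ coordinates can only reduce that distance. Thus, given $\mathbf Y_{\mathbf X_i}$, the rows of $\mathbf Y_{\mathbf X_j}$ are independent Gaussians whose common covariance has a diagonal entry above $L^2$. So (11) applies to this conditional law.

*Step 3: one subspace is favorable.* Let $J$ count the indices with $\mathbf Y_{\mathbf X_j}\in\mathcal A$. By (11),

$$EJ^2\le Nq+N^2q\,e^{-hC+o(C)}.$$

Using (10) and $h\le\kappa$,

$$P(J>0)\ge\frac{(EJ)^2}{EJ^2}\ge\frac q{N^{-1}+e^{-hC+o(C)}}\ge e^{-o(C)}.$$

We finish by concentration, a device due to Frieze [8]. Changing one row of $\mathbf G$ changes $\max_jW(\mathbf Y_{\mathbf X_j})$ by at most 1. This maximum reaches $(u-\eta)C$ with probability at least $e^{-o(C)}$. By McDiarmid's inequality, it is therefore at least $uC-o(C)$ with probability tending to one. Lemma 1(c) and (6) give $A^*\ge u-o_P(1)$. Letting $\bar\beta\to\infty$ in (9) completes the proof of Theorem 1. □

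## 4 Extensions and Approximations

We now treat the case where $\tau_C$ does not vanish, deduce the optimality criterion, and study what stable algorithms can achieve.

### 4.1 Improving on LDA in one step

Write the centered means in the eigenbasis of their scatter as $\mathbf M=(\mathbf Y,\mathbf M_*)$, where $\mathbf Y$ is the LDA projection. In this subsection $\mathbf B_*=\operatorname{diag}(\lambda_{d+1},\dots,\lambda_p)$. Let $\mathcal R_i$ be the nearest mean cell of $y_i$, and let $\mathbf Z$ have rows

$$z_i=\int_{\mathcal R_i}(z-y_i)\,\phi(z-y_i)\,dz .$$

This is the gradient of $W$ at $\mathbf Y$. Compute its ridge regression on the discarded features,

$$\mathbf U=C^{-1}(\mathbf I+\mathbf B_*)^{-1}\mathbf M_*^T\mathbf Z.$$

Let $\mathbf V_1$ be an orthonormal basis for the span of $\binom{\mathbf I}{\mathbf U}$.

**Theorem 2.** *Always $A(\mathbf V_1)\ge A_{LDA}$. In the fixed-scatter model there is $c=c(d,\rho)>0$ such that, for large $C$,*

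$$E[A(\mathbf V_1)-A_{LDA}]\ge c\,(\tau_C-d/C).$$

*Proof.* The second derivative of $y\mapsto\int_{\mathcal R_i}\phi(z-y)dz$ in any unit direction is at least $-1$. Keeping the cells fixed thus gives, for every $\mathbf D$,

$$W(\mathbf Y+\mathbf D)\ge W(\mathbf Y)+\langle\mathbf Z,\mathbf D\rangle-\tfrac12\|\mathbf D\|_F^2.\tag{12}$$

Take $\mathbf D=\mathbf M_*\mathbf U$. Since $\mathbf M_*^T\mathbf M_*=C\mathbf B_*$,

$$\theta:=\langle\mathbf Z,\mathbf D\rangle/C=\|\mathbf U\|_F^2+\|\mathbf D\|_F^2/C .$$

By Lemma 1(c), orthonormalizing multiplies $W$ by at least $\det(\mathbf I+\mathbf U^T\mathbf U)^{-1/2}\ge1-\|\mathbf U\|_F^2/2$. As $W\le C$, we obtain $A(\mathbf V_1)\ge A_{LDA}+\theta/2$.

Let $\Pi$ project onto the orthogonal complement of $\mathbf 1$ and the columns of $\mathbf Y$. Given $\mathbf Y$, each remaining column of $\mathbf O$ is uniform on the unit sphere of that complement. Hence

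$$E[\theta|\mathbf Y]=\sum_{j>d}\frac{\lambda_j}{1+\lambda_j}\,\frac{\|\Pi\mathbf Z\|_F^2}{C(C-1-d)}\ge\Big(\tau_C-\frac dC\Big)\frac{\|\Pi\mathbf Z\|_F^2}C .$$

It remains to show that $E\|\Pi\mathbf Z\|_F^2$ is of order $C$.

Apply (12) to small translations to get $\mathbf Z^T\mathbf 1=0$. Apply it to $\mathbf D=s\mathbf{YT}$ with $s\to0$, and compare with Lemma 1(c), to get $|\langle\mathbf Z,\mathbf{YT}\rangle|\le dC\|\mathbf T\|$. Since $\mathbf Y^T\mathbf Y=C\Lambda$, it follows that

$$\|(\mathbf I-\Pi)\mathbf Z\|_F^2\le d^4C/\lambda_d=o(C).$$

Finally, fix a large constant $R$. Suppose that exactly one other mean lies within $R$ of $y_1$, at a distance in $[1,2]$. Within distance $R/2$ of $y_1$, the cell $\mathcal R_1$ is then a half-space. The half-space alone gives a vector of length at least $e^{-1/2}/\sqrt{2\pi}>0.24$, so $\|z_1\|\ge0.2$. By (1) and the coupling (4) with $k=d$, this event has probability bounded away from zero. The rows are exchangeable, so $E\|\mathbf Z\|_F^2$ is of order $C$. □

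### 4.2 When LDA is Bayes optimal

The following criterion requires nothing of the spectrum beyond (1).

**Theorem 3.** *In the fixed-scatter model, $A^*-A_{LDA}\to0$ in probability if and only if*

$$\log\det(\mathbf I+\mathbf B)=o(C).$$

*Proof.* The condition says that $\kappa_C\to0$. Since $\lambda/(1+\lambda)\le\log(1+\lambda)$, it implies $\tau_C\to0$, and Theorem 1 applies.

If the condition fails, pass to a subsequence on which $\kappa_C\to\kappa\in(0,\infty]$ and $\tau_C\to\tau$. If $\tau=0$, Theorem 1 gives the limiting gap $a(\kappa)-a_0>0$. If $\tau>0$, Theorem 2 bounds the expected gap away from zero. The gap lies in $[0,1]$, so it cannot tend to zero in probability. □

If all eigenvalues are within constant factors of one another, (1) makes them of order $C^{2/d}$. Then $\kappa_C\sim p\log C/C$ and $\tau_C\sim p/C$, which gives the thresholds of Section 1.

### 4.3 Limits of stable algorithms

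Take $d=1$ in the Gaussian model. A rule is a measurable map from $\mathbf G$ to a unit vector $\mathbf v(\mathbf G)$. Let $\mathbf G^t=e^{-t}\mathbf G+\sqrt{1-e^{-2t}}\,\mathbf G'$, where $\mathbf G'$ is an independent copy of $\mathbf G$. Call the rule *stable* if, for some $t=t_C$ with $C\lambda_1t\to\infty$, the distance from $\mathbf B^{1/2}\mathbf v(\mathbf G^t)$ to the line spanned by $\mathbf B^{1/2}\mathbf v(\mathbf G)$ is bounded in probability.

For example, suppose that $E\|\mathbf v(\mathbf G)-\mathbf v(\mathbf G^t)\|^2\le Dt$ for all $t$, with $D=o(C)$. Then the rule is stable, with $t=1/(D\lambda_1)$. This is the noise sensitivity bound satisfied by polynomial maps of degree $D/2$ with unit mean square norm.

**Theorem 4.** *If $\tau_C\to0$, every stable rule has $A(\mathbf v(\mathbf G))\le a_0+o_P(1)$.*

The proof uses the overlap gap method [9], with a sequence of solutions selected as in Wein [25] and the positive correlation argument of Huang and Sellke [12]. We first need a tail bound.

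**Lemma 5.** *For every $\epsilon>0$ there are constants $L,\eta,c_0>0$ such that, for large $C$, the following holds. If $y_1,\dots,y_C$ are independent scalar Gaussians with variances at least $L^2$, then*

$$P\big(W(\mathbf Y)\ge(a_0+\epsilon)C,\ \mathbf Y\text{ is }\eta\text{-regular}\big)\le e^{-c_0C}.$$

*Proof.* If $E\hat{\mathbf Y}$ and $\gamma$ differ by more than $2\eta$ on some interval, regularity has probability at most $2e^{-2\eta^2C}$. Otherwise, by McDiarmid's inequality, it suffices to have $EW\le(a_0+\epsilon/2)C$. We show that $\limsup EW/C\le a_0$ along any such sequence with $C,L\to\infty$ and $\eta\to0$. This implies that suitable constants exist.

Since $\phi(y)=\int_{|y|}^\infty s\phi(s)ds$,

$$EW=\int_0^\infty s\phi(s)\int\Big(1-\prod_i(1-q_i(z))\Big)dz\,ds,\qquad q_i(z)=P(|y_i-z|\le s)\le s/L .$$

Fix $s$. Put $u(z)=\sum_iq_i(z)$ and $u_0(z)=2sC\lambda_1^{-1/2}\phi(z/\sqrt{\lambda_1})$. Both integrate to $2sC$. By concavity,

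$$1-\prod_i(1-q_i)\le1-e^{-u}+\frac{su}L\le1-e^{-u_0}+e^{-u_0}(u-u_0)+\frac{su}L .$$

After rescaling $z$ by $\sqrt{\lambda_1}$, the density $u/(2sC)$ converges weakly to $\phi$. The last two terms therefore integrate to $o(C)$. Dominated convergence gives

$$\limsup\frac{EW}C\le\frac1\rho\int\!\!\int_0^\infty s\phi(s)\big(1-e^{-2s\rho\phi(x)}\big)ds\,dx=a_0,$$

where the last equality is integration by parts in $s$. □

*Proof of Theorem 4.* Suppose that, along a subsequence, the accuracy exceeds $a_0+2\epsilon$ with probability at least $2\alpha>0$. Take $L,\eta,c_0$ from Lemma 5, with $\eta\le\epsilon/2$.

Keep the first $k$ coordinates, with $k$ as in (5). Let $\mathcal N$ be a maximal $(\epsilon/4)$-separated subset of $\mathbf B_k^{1/2}\mathbb B$. Then $\log|\mathcal N|=O(k\log C)$. Round the first $k$ coordinates of $\mathbf B^{1/2}\mathbf v(\mathbf G)$ to a nearest point $x(\mathbf G)\in\mathcal N$, padded with zeros.

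Call $(\mathbf G,x)$ *good* if $W(\mathbf Gx)\ge(a_0+\epsilon)C$ and $\sqrt{\lambda_1}\,\mathbf Gx/\|x\|$ is $\eta$-regular. By Section 3.2, $(\mathbf G,x(\mathbf G))$ is good with probability at least $\alpha$.

A good pair has $\|x\|\ge c\sqrt{\lambda_1}$ for a constant $c>0$. Indeed, for a suitable constant $R$, regularity leaves at most $\epsilon C$ points outside $[-R\|x\|,R\|x\|]$. The points inside contribute at most $1+R\|x\|$ to $W$.

Call $x,x'$ *close* if $\|x'-sx\|\le K_1$ for some $|s|\le K_1$, and the same holds with $x$ and $x'$ exchanged. The matrices $\mathbf G$ and $\mathbf G^t$ are conditionally independent copies given the midpoint of their Ornstein–Uhlenbeck path. So both give good pairs with probability at least $\alpha^2$. Stability, symmetry and the lower bound on $\|x\|$ give a constant $K_1$ for which both pairs are good and their vectors are close with probability at least $\alpha^2/2$.

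Iterate the perturbation to form a stationary reversible chain $\mathbf G_0,\mathbf G_1,\dots$, and let $x_j=x(\mathbf G_j)$. Let $\pi_n$ be the probability that all pairs up to time $n$ are good and all consecutive vectors are close. Conditioning on $\mathbf G_n$ and applying the Cauchy–Schwarz inequality gives $\pi_{2n}\ge\pi_n^2$. Hence, when $n$ is a power of two,

$$\pi_n\ge(\alpha^2/2)^n.\tag{13}$$

Put $H=\lceil\log C\rceil$ and $b=\lceil2L^2/(c^2\lambda_1t)\rceil=o(C)$. Choose a power of two $n\in[Hb,2Hb]$.

On the event defining $\pi_n$, we select $H$ times. Let $g_j$ be the first row of $\mathbf G_j$, and set $j_1=0$. Let $j_{s+1}$ be the first $j>j_s$ such that

$$\operatorname{Var}\big(g_j^Tx_j\ \big|\ g_{j_1}^Tx_{j_1},\dots,g_{j_s}^Tx_{j_s}\big)>L^2,\tag{14}$$

where the variance is computed with the times and vectors treated as fixed.

This variance has two lower bounds. It is at least $(1-e^{-2t(j-j_s)})\|x_j\|^2$, so $j_{s+1}-j_s\le b$ and all $H$ times exist. It is also at least the squared distance from $x_j$ to the span of $x_{j_1},\dots,x_{j_s}$. Hence $x_{j_{s+1}-1}$ is within $L$ of that span, and $x_{j_{s+1}}$ is within $K_1(L+1)$ of it.

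We now count the possible lists of selected times and vectors. By a volume bound, at most $(3\sqrt{\lambda_1})^HK^k=e^{o(C)}$ points of $\mathcal N$ lie within $K_1(L+1)$ of a given subspace of dimension at most $H$. So the number of lists is at most

$$n^H\,|\mathcal N|\,e^{o(HC)}=e^{o(HC)}.$$

Fix one such list. By (14), each $\mathbf G_{j_s}x_{j_s}$ has independent Gaussian entries of variance at least $L^2$, given the earlier ones. Stretching it by $\sqrt{\lambda_1}/\|x_{j_s}\|\ge1$ decreases neither $W$ nor these variances. By Lemma 5, all $H$ pairs are good with probability at most $e^{-c_0HC}$.

Thus $\pi_n\le e^{-c_0HC+o(HC)}$. This contradicts (13), because $n=o(HC)$. □

## 5 Explicit Results in One Dimension

For $d=1$, Geisser's formula [10] reads $W=1+\sum_iw(t_i)$. Here the $t_i$ are the gaps between consecutive projected means, $w(t)=2\Phi(t/2)-1$, and $\Phi$ is the standard Normal distribution function. The limit (2) is then that of a one-dimensional gas [22]:

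$$f(\beta,r)=\log r-1+\min_{s>0}\Big\{\frac sr+\log\int_0^\infty e^{\beta w(t)-st}dt\Big\}.\tag{15}$$

To see this, count the distance from the left endpoint as an extra gap, which changes $W$ by at most 1. The $n$ gaps have constant density $n!(r/n)^n$ on $\{t_i\ge0,\ \sum t_i\le n/r\}$. Bounding the indicator of the sum constraint by $e^{s(n/r-\sum t_i)}$ gives the upper bound in (15). For the lower bound, choose $s$ so that the density proportional to $e^{\beta w(t)-st}$ has mean $1/r$, and apply the central limit theorem.

Concavity of $w$ gives $f(\beta,r)\le\beta w(1/r)$. Restricting every gap to $[(1-\epsilon)/r,1/r]$ gives $f(\beta,r)\ge\log\epsilon-1+\beta w((1-\epsilon)/r)$. Taking $\epsilon=e^{1-\kappa}$, we obtain for $\kappa\ge1$

$$\int2\Phi\Big(\frac{-1}{2\rho\phi(x)}\Big)\phi(x)\,dx\ \le\ 1-a(\kappa)\ \le\ \int2\Phi\Big(-\frac{1-e^{1-\kappa}}{2\rho\phi(x)}\Big)\phi(x)\,dx.\tag{16}$$

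As $\kappa$ grows, the optimal error therefore approaches that of locally equally spaced means.

The gap to LDA can be large. For fixed $\kappa>1$, (16) shows that the optimal error is exponentially small in $1/\rho^2$. The error of LDA is $1-a_0\sim\sqrt2\,\rho/\pi$ as $\rho\to0$. For instance, take $\rho=1/2$ and $\kappa=4$. The formula for $a_0$ gives LDA a limiting error of 18.6%. Using $\phi\le1/\sqrt{2\pi}$ in (16), the optimal direction has a limiting error below 1.8%. By Theorem 4, no stable rule improves on the first figure in the Gaussian model.

## 6 Conclusions

For many classes in typical position, the scatter matrix that defines LDA also tells us whether LDA can be improved. Wilks' statistic decides whether a better subspace exists (Theorem 3). When Pillai's trace is $o(C)$, it also determines the optimal Bayes error in every fixed dimension, given the density of the classes (Theorem 1). Pillai's trace separates the problems on which one linear update helps (Theorem 2) from those on which, for a single feature and Gaussian means, no stable rule does (Theorem 4).

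The results are asymptotic, and they assume equal priors and known parameters. Theorem 4 does not cover all polynomial-time algorithms. Its extension to $d>1$ remains open, as does the exact value of $A^*$ when Pillai's trace is of order $C$.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $C$, $p$, $d$ | number of classes, original dimension, reduced dimension |
| $\mathbf M$ | matrix of whitened class means |
| $\mathbf B$, $\lambda_j$ | scatter (or covariance) of the means, and its eigenvalues |
| $\Lambda$, $\gamma$ | leading $d\times d$ block of $\mathbf B$, and the law $N(0,\Lambda)$ |
| $W(\mathbf Y)$ | number of classes times the Bayes accuracy for means $\mathbf Y$ |
| $A^*$, $A_{LDA}$ | accuracy of the optimal subspace and of LDA |
| $\rho$ | limit of $C/\sqrt{\det\Lambda}$ |
| $\kappa_C$, $\tau_C$ | normalized Wilks and Pillai statistics |
| $a(\kappa)$, $a_0$ | limits of $A^*$ and $A_{LDA}$ |
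| $\Delta$ | largest discrepancy over tube orientations |
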